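# Asymptotically Efficient Classification Trees under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classification tree cuts $\mathbb R^d$ repeatedly by hyperplanes perpendicular to the axes and takes a vote in each final box. Gordon and Olshen proved that such a rule is asymptotically Bayes risk efficient, however the cuts are chosen, if the observations are independent, the boxes shrink, and most observations lie in boxes holding many more than $n^{1/2}$ of them. Later work lowered $n^{1/2}$ to $\log n$. We keep the shrinking condition but assume only that each training sample is $2^j$-wise independent. For $d\ge2$ and arbitrary parent distributions, $\ell_j(n)^{d-1+\varepsilon}$ observations per box then suffice, where $\ell_j$ is the $j$-fold iterated logarithm. For parents with densities, a box size $k(n)=o(n)$ guarantees efficiency if and only if $k(n)/\ell_j(n)^{d-1}\to\infty$.

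*Key words and phrases.* Nonparametric classification, recursive partitioning, $q$-wise independence, iterated logarithms.

## 1. Introduction and summary

This paper asks how many observations the boxes of a classification tree must hold when the observations are only partly independent. Random variables are *$q$-wise independent* if every $q$ of them are independent. We find that each doubling of $q$ adds one logarithm. In dimension $d\ge2$ the critical size is $(\log n)^{d-1}$ for pairwise independent samples, $(\log\log n)^{d-1}$ for four-wise independent samples, $(\log\log\log n)^{d-1}$ for eight-wise independent samples, and so on. These orders are exact for parents with densities. For arbitrary parents they are exact up to a power of the next logarithm.

Our starting point is the main result of Gordon and Olshen (1978, (4.01)). It allows arbitrary parents and cuts that depend on the labels in any way, and it requires independent observations and a box size $k(n)$ with $k(n)/n^{1/2}\to\infty$. Gordon and Olshen (1980, 1984) went on to treat regression and almost sure convergence. The size requirement was reduced to $k(n)/\log n\to\infty$; see Breiman, Friedman, Olshen and Stone (1984, Chapter 12), Lugosi and Nobel (1996), and Devroye, Györfi and Lugosi (1996, Chapters 20 and 21). The last two sources need only $k(n)\to\infty$ on the line, or for certain partitions that ignore the labels. For arbitrary cuts in two or more dimensions we know of no published condition below $\log n$. A logarithm also appears in the recent complexity bounds of Leboeuf, LeBlanc and Marchand (2020) and Xu, Ghosh and Tan (2026).

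Those consistency proofs rely on exponential inequalities, which are not available under $q$-wise independence for fixed $q$. Pairwise independence does give the strong law (Etemadi (1981)), and Steinwart, Hush and Scovel (2009) prove consistency of support vector machines under weak dependence. Some restriction on dependence is needed, since no rule is consistent for all ergodic processes (Nobel (1999)). The particular difficulty with trees is that the data select one of exponentially many partitions.

We now fix notation. The training samples are $X_1,\dots,X_{n_F}$, each with law $F$, and $Y_1,\dots,Y_{n_G}$, each with law $G$. They are initial segments of two infinite sequences, and nothing is assumed about dependence between the two sequences. The sizes are nonrandom, $n_F+n_G=n$, and $n_F/n$ stays away from $0$ and $1$. The empirical measures are $\hat F$ and $\hat G$. With positive priors $\pi_F,\pi_G$ and losses $l_F,l_G$, put $H=\pi_FF+\pi_GG$ and $\hat H=\pi_F\hat F+\pi_G\hat G$. The rule that assigns the set $S$ to $F$ has risk
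$$R(S)=\pi_Fl_FF(S^c)+\pi_Gl_GG(S),$$
and $R^*$ is the minimum of $R$. We write $\ell_1=\log$ and $\ell_{j+1}=\log\ell_j$.

**(1.01)** A *box* is a product of $d$ intervals of any kind. A *cut* divides a box according to whether $x_i\le t$, or according to whether $x_i<t$. A *tree partition* is obtained from $\{\mathbb R^d\}$ by finitely many cuts, and its cells are its *leaves*.

Let $Q^{(n)}$ be a finite partition depending measurably on the data. Let $S_n$ be the union of its cells $B$ with $\pi_Fl_F\hat F(B)>\pi_Gl_G\hat G(B)$. The rule is *asymptotically Bayes risk efficient* if $ER(S_n)\to R^*$.

Following Gordon and Olshen, define the width of a cell and the norm of a partition by
$$w_i(B)=\hat H\{x:\inf_{y\in B}y_i<x_i\le\sup_{y\in B}y_i\},\qquad \|Q\|_i=\sum_{B\in Q}w_i(B)\hat H(B).$$
Call a cell *small* if it holds at most $k(n)$ observations, where $k(n)\geq 1$. Their conditions (c) and (e′) are, with convergence in probability,
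$$\hat H(\text{union of the small cells of }Q^{(n)})\to0, \tag{1.02}$$
$$\|Q^{(n)}\|_i\to0\quad\text{for every axis }i. \tag{1.03}$$

**(1.04)** Theorem (4.02) shows that tree rules obeying (1.02) and (1.03) are efficient for $2^j$-wise independent samples from any $F$ and $G$, provided that
$$\frac{k(n)}{\ell_j(n)^{d-1}\,\ell_{j+1}(n)^{2d}}\to\infty .$$
The factor $\ell_{j+1}(n)^{2d}$ can be dropped for parents with densities. The case $j=1$ covers all the partitions considered by Gordon and Olshen, and so contains their theorem. The case $j=2$ already goes below $\log n$, and gives almost sure convergence. Theorem (5.01) shows that $k(n)/\ell_j(n)^{d-1}\to\infty$ is necessary, even for $(2^j+1)$-wise independent samples and bounded densities.

Section 2 is geometric. It shows that disjoint boxes can be placed, after a little cutting, in fixed sets of small measure which overlap little. The devices behind it are those of interval trees and range trees (see de Berg, Cheong, van Kreveld and Overmars (2008)).

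Section 3 bounds the estimation error of all trees at once by a polynomial of degree $2^j$ in the sample counts. Polynomial majorants are the standard way to exploit limited independence; see Bazzi (2009) and Benjamini, Gurel-Gurevich and Peled (2012). Our main step is a recursion which doubles the degree and reduces a tree with $m$ leaves to trees with a power of $\log m$ leaves. Section 4 deduces efficiency, Section 5 proves necessity, and Section 6 gives extensions and lists what remains open.

## 2. Containers for disjoint boxes

Until Section 6 we take $d\ge2$. The letter $C$ denotes constants that depend only on $d$ and on any subscripts shown. In this section $\lambda$ is a finite nonzero measure whose one-dimensional marginals have no atoms.

**(2.01) LEMMA.** *For every sufficiently large $N$, depending only on $d$, there are an integer $N_0\le N$ and at most $C(\log N)^{d-1}$ partitions of $\mathbb R^d$ with the following properties.*

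(a) *Each partition consists of $N_0$ Borel sets of equal $\lambda$-measure, called containers.*

(b) *Any family of at most $N$ disjoint boxes can be cut into at most $CN$ boxes, each lying in a container.*

(c) *$N/N_0\le C(\log N)^{d-1}$. If $\lambda$ is a product measure, then $N/N_0\le C$.*

PROOF. Normalize $\lambda$ to have mass $1$. Split each axis at a median of its marginal, split each half at its own median, and continue. This defines *dyadic intervals*, closed on the right; those of level $l$ have marginal measure $2^{-l}$.

For general $\lambda$, put $J=\lceil\log_2N\rceil$ and $N_0=\lceil N/J^{d-1}\rceil<N$. Fix levels $l_1,\dots,l_{d-1}\in\{0,\dots,J-1\}$. The *prisms* $I_1\times\dots\times I_{d-1}\times\mathbb R$, with $I_i$ dyadic of level $l_i$, partition the space. List them in any order, and order the points within each prism by $x_d$. Divide the resulting ordered space into $N_0$ consecutive parts of equal measure. This takes $N_0-1$ *division points*, each consisting of a prism and a value of $x_d$. Over all choices of levels we obtain $J^{d-1}$ partitions and at most $N$ division points. For each $i<d$, add one partition into $N_0$ strips of equal measure perpendicular to axis $i$.

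Now take at most $N$ disjoint boxes. Suppose that, for some $i<d$, the $i$th side of a box lies in a dyadic interval of level $J$. Since $2^{-J}<1/N_0$, this box meets at most two strips, and one cut suffices.

Assign every other box to the smallest prism containing it. Each of its first $d-1$ sides meets both halves of the corresponding side of the prism, and so contains the point separating those halves. The boxes assigned to one prism therefore have a common point in their projections on the first $d-1$ coordinates. Since the boxes are disjoint, their last sides are disjoint. Cut each box at the division points of its own prism. Every division point cuts at most one box, and each resulting piece lies in a container. There are at most $3N$ pieces in all.

If $\lambda$ is a product measure, put instead $J=\lfloor\log_2N\rfloor-d$ and $N_0=2^J$. Use the partitions into products of $d$ dyadic intervals whose levels sum to $J$. First cut the given boxes into at most $2N$ boxes of measure at most $1/N$. Let one of these have sides of marginal measures $u_i$. Let $l_i$ be the largest integer in $[0,J]$ such that $l_i=0$ or $2^{-l_i}>u_i$. The $i$th side meets at most two dyadic intervals of any level up to $l_i$.

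Either some $l_i$ equals $J$, or $2^{-l_i}\le2u_i$ for all $i$. In both cases $\sum l_i\ge J$. Lower the levels until their sum is $J$. The box then meets at most $2^d$ containers of the corresponding partition, and these are boxes. ∎

**(2.02) Grids.** Let $U$ be a box with $\lambda(U)>0$, and let $0<\varepsilon<1$. Apply (2.01) to the restriction of $\lambda$ to $U$, which is a product measure if $\lambda$ is. Let $r=2^K$ be the least power of two with $r\ge N/(\varepsilon N_0)$. Then
$$r\le C_\varepsilon(\log N)^{d-1},\qquad 1\le K\le C_\varepsilon\log\log N,$$
and $K\le C_\varepsilon$ in the product case.

For each container $D$, divide each axis into $r$ intervals carrying equal shares of $\lambda(U\cap D)$. A *grid set* is a set $U\cap D\cap P$, where each side of the box $P$ is a run of consecutive intervals. We index grid sets by the pairs $(D,P)$. A grid set is *dyadic* if each run arises from the whole axis by repeated halving. It is a *slab* if one run is a single interval and the others are whole axes. Slabs are dyadic. We use four facts.

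(a) Grid sets have measure at most $\lambda(U)/N_0$. Slabs have measure at most $\varepsilon\lambda(U)/N$.

(b) There are at most $CN(\log N)^{d-1}r^{2d}$ grid sets. A point lies in at most $C(\log N)^{d-1}r^{2d}$ of them, and in at most $C(\log N)^{d-1}K^d$ dyadic ones.

(c) Each grid set is a disjoint union of at most $(2K)^d$ dyadic grid sets.

(d) If a box $B$ lies in a container, then $B\cap U$ contains a box $B^\circ$, either empty or a grid set, such that $2d$ slabs cover $(B\cap U)\setminus B^\circ$.

The first three follow by counting. For (d), discard on each axis the first and last intervals met by the side of $B$. The intervals between them form a box $P\subset B\subset D$, and we take $B^\circ=U\cap P$.

We also need two elementary properties of trees.

**(2.03) LEMMA.** *Let $T$ be a tree partition with at most $m$ leaves, and let $1\le u\le m$.*

(a) *If a set meets at most $u$ leaves, then some tree partition with at most $u$ leaves divides that set as $T$ does. Any $u$ leaves of $T$ are leaves of a tree partition with at most $(2d+1)u$ leaves.*

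(b) *$\mathbb R^d$ can be partitioned into at most $10dm/u$ boxes, each meeting at most $u$ leaves of $T$.*

PROOF. For (a), suppress each cut that sends no point of the set to one of its two sides. Applied to a union of $u$ leaves, this puts them in separate cells. Each can then be carved out of its cell by $2d$ cuts.

For (b), call a node of the tree *heavy* if it contains more than $u$ leaves. We may assume that the root is heavy. At most $m/u$ heavy nodes have no heavy daughter, and we take their daughters as boxes.

The heavy nodes form at most $2m/u$ maximal chains $B_1\supset B_2\supset\cdots$ in which every node but the last has exactly one heavy daughter. The rest of the space consists of the differences $B_i\setminus B_{i+1}$, each containing at most $u$ leaves. Along each chain, group the differences greedily into runs with at most $u$ leaves. Two consecutive runs contain more than $u$ leaves, so there are at most $4m/u$ runs in all. Each run is a difference of nested boxes, and hence a disjoint union of at most $2d$ boxes. ∎

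## 3. Consistent estimation of box probabilities

**(3.01) Notation.** Let $X_1,\dots,X_n$ be identically distributed, and fix a Borel set $\Omega$. Let $\xi(A)$ count the observations in $A\cap\Omega$, and put $\nu=\xi-E\xi$. Let $\lambda\ge E\xi$ be a finite measure with nonatomic marginals. Define
$$g_j(m)=\begin{cases}\ell_j(m)^{d-1}&\text{in the product case, where $\lambda$ is a product measure,}\\ \ell_j(m)^{d-1}\ell_{j+1}(m)^{2d}&\text{in the general case.}\end{cases}$$
For a box $U$ put
$$\Delta(U,m)=\sup_T\sum_{B\in T}|\nu(B\cap U)|,$$
where $T$ ranges over tree partitions with at most $m$ leaves.

A *polynomial on $U$* is a polynomial in finitely many counts $\xi(A)$ with $A\subset U$. We regard it, and $\Delta$, as functions of an arbitrary finite configuration of points, with the measure $E\xi$ held fixed. The symbols $E_0$ and $\operatorname{Var}_0$ refer to fully independent observations. A polynomial $W$ of degree at most $q$ is a sum of functions of at most $q$ observations each. Hence $EW=E_0W$ under $q$-wise independence.

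**(3.02) PROPOSITION.** *Given $j\ge1$ and $0<\varepsilon<1$, there is $c=c(d,j,\varepsilon)$ with the following property. Suppose that*
$$m\ge c,\qquad c\,g_j(m)\le k\le\ell_j(m)^d,\qquad \lambda(U)\le km .$$
*Then there is a polynomial $W$ on $U$, of degree at most $2^j$, such that:*

(a) *$\Delta(U,m)\le km(\varepsilon+W)$ for every configuration;*

(b) *$E_0W\le\varepsilon$, and $E_0W\le(\log m)^{-2}$ if $j\ge2$;*

(c) *$0\le W\le m(1+\xi(U))^{2^j}$ for every configuration, and $\operatorname{Var}_0W\le m^{-1/2}$.*

*For $j=1$, part (a) holds with the supremum extended to all families of at most $m$ disjoint boxes.*

The variance bound drives the induction. It comes from the next lemma, which we prove first.

**(3.03) LEMMA.** *Let $\Lambda\ge1$ and $W=m^{-1}\sum_AV_A$, the sum extending over at most $m\Lambda$ indexed subsets of $U$. Suppose that no point lies in more than $\Lambda$ of these sets, that each has $\lambda(A)\le\Lambda$, and that $V_A$ is a polynomial on $A$ with $0\le V_A\le\Lambda(1+\xi(A))^q$. Then*
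$$0\le W\le\Lambda^2(1+\xi(U))^q,\qquad \operatorname{Var}_0W\le C_q\Lambda^{2q+5}/m .$$

PROOF OF (3.03). The first bound is immediate. Let $W_t$ be the value of $W$ with $X_t$ deleted. The Efron–Stein inequality (Boucheron, Lugosi and Massart (2013), Theorem 3.1) gives $\operatorname{Var}_0W\le\sum_tE_0(W-W_t)^2$.

Deleting $X_t$ changes only the terms whose sets count it, and there are at most $\Lambda$ of these. By the Cauchy–Schwarz inequality,
$$\sum_t(W-W_t)^2\le m^{-2}\Lambda^3\sum_A\xi(A)(1+\xi(A))^{2q}.$$
Each $\xi(A)$ is binomial with mean at most $\Lambda$, so each summand has expectation at most $C_q\Lambda^{2q+1}$. ∎

PROOF OF (3.02). If $\lambda(U)=0$, take $W=\xi(U)/(km)$. Suppose then that $\lambda(U)>0$. It suffices to prove (a) with $C\varepsilon$ in place of $\varepsilon$. Part (c) follows for large $m$ whenever (3.03) applies with $q=2^j$ and $\Lambda$ a fixed power of $\log m$.

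We begin with a boundary estimate. In the setting of (2.02), take at most $CN$ disjoint boxes $P$, each in a container, and let $Z$ be the union of the sets $(P\cap U)\setminus P^\circ$. A family $\mathcal S$ of at most $CN$ distinct slabs covers $Z$. The total variation of $\nu$ on $Z$ therefore satisfies
$$|\nu|(Z)\le\sum_{A\in\mathcal S}\big(|\nu(A)|+2\lambda(A)\big)\le C\varepsilon km+\sum_{A\in\mathcal S}|\nu(A)|. \tag{3.04}$$

*The case $j=1$.* Use (2.02) with $N=m$. Given at most $m$ disjoint boxes $B$, cut them as in (2.01b) into boxes $P$, and split each $P^\circ$ into dyadic grid sets. The nonempty sets so obtained are disjoint, and hence distinct. By (3.04), $\sum_B|\nu(B\cap U)|$ is at most $C\varepsilon km$ plus a sum of at most $CmK^d$ terms $|\nu(A)|$, in which each dyadic grid set appears at most twice.

Apply $|x|\le a+x^2/a$ with $a=\varepsilon k/K^d$. This gives (a) with
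$$W=\frac{2K^d}{\varepsilon k^2m}\sum_{A\text{ dyadic}}\nu(A)^2. \tag{3.05}$$
Since $E_0\nu(A)^2\le\lambda(A)$, (2.02b) yields
$$E_0W\le \frac{CK^{2d}(\log m)^{d-1}}{\varepsilon k}\le \frac{C_\varepsilon g_1(m)}k. \tag{3.06}$$
This proves (b) for large $c$. Because $k\le(\log m)^d$, facts (2.02a) and (2.02b) allow us to apply (3.03) with $\Lambda$ a fixed power of $\log m$.

*From $j$ to $j+1$.* Assume the hypotheses for $j+1$, and put
$$u=\lceil(\log m)^{4d^2}\rceil,\qquad N=\lceil11dm/u\rceil .$$
For large $m$ we have $g_j(u)\le C_jg_{j+1}(m)$ and $\ell_{j+1}(m)\le\ell_j(u)$. So, if $c$ is large, the proposition for $j$ applies with $u$ in place of $m$ and the same $k$. It supplies a polynomial $W_A$ on each box $A$ with $\lambda(A)\le ku$.

Form the grids (2.02) for $U$ and $N$. Make a list of all grid sets that are boxes of measure at most $ku$, followed by all slabs; a set may occur in both roles. Define
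$$\zeta_A=W_A-E_0W_A\ \text{ for the boxes},\qquad \zeta_A=\nu(A)/(ku)\ \text{ for the slabs}.$$
Slabs have measure at most $\varepsilon km/N\le ku$. Thus in both cases
$$E_0\zeta_A^2\le u^{-1/2},\qquad |\zeta_A|\le u(1+\xi(A))^{2^j}. \tag{3.07}$$
From $|\zeta|\le\varepsilon+\zeta^2/\varepsilon$ we get, for the boxes and the slabs respectively,
$$\Delta(A,u)\le ku(3\varepsilon+\zeta_A^2/\varepsilon),\qquad |\nu(A)|\le ku(\varepsilon+\zeta_A^2/\varepsilon). \tag{3.08}$$

Let $T$ have at most $m$ leaves. Partition the space as in (2.03b). At most $m/u$ further cuts ensure that each box meets $U$ in a set of measure at most $ku$. There are now at most $N$ boxes. Cut them as in (2.01b) into at most $CN$ boxes $P$.

Each nonempty $P^\circ$ is on our list and meets at most $u$ leaves of $T$, and these sets are distinct. By (2.03a), (3.04) and (3.08),
$$\sum_{B\in T}|\nu(B\cap U)|\le\sum_P\Delta(P^\circ,u)+|\nu|(Z)\le C\varepsilon km+\frac{ku}{\varepsilon}\sum_A\zeta_A^2 .$$
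We have used $Nu\le Cm$ and extended the last sum to the whole list, which does not depend on $T$. Hence (a) holds with
$$W=\frac{u}{\varepsilon m}\sum_A\zeta_A^2,$$
a polynomial of degree at most $2^{j+1}$.

By (2.02b), the list has at most $C_\varepsilon N(\log m)^{(d-1)(2d+1)}$ members. So (3.07) gives
$$E_0W\le C_\varepsilon(\log m)^{(d-1)(2d+1)-2d^2}=C_\varepsilon(\log m)^{-d-1},$$
which proves (b) for large $m$. Finally, $k$, $u$ and $r$ are bounded by fixed powers of $\log m$. Thus (2.02b) and (3.07) allow us to apply (3.03), and (c) follows. ∎

**(3.09) PROPOSITION.** *Let $X_1,X_2,\dots$ be $2^j$-wise independent with common law $\mu$ and empirical measures $\mu_n$. Put*
$$\delta_n(N)=\sup_T\sum_{B\in T}|\mu_n(B)-\mu(B)|,$$
*where $T$ ranges over tree partitions with at most $N$ leaves or, if $j=1$, over all families of at most $N$ disjoint boxes. Take $g_j$ as in the product case if $\mu$ has a density with respect to a product of $\sigma$-finite measures on the axes, and as in the general case otherwise. If $N(n)=o(n/g_j(n))$, then $\delta_n(N(n))\to0$ in probability. The convergence is almost sure if $j\ge2$.*

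PROOF. We first remove atoms. Let $\rho_1,\dots,\rho_d$ be the marginals of $\mu$ in the general case. In the product case let them be probability measures equivalent to the factors of the dominating measure. With auxiliary independent uniform variables $V_{ti}$, set
$$X'_{ti}=\rho_i((-\infty,X_{ti}))+V_{ti}\,\rho_i(\{X_{ti}\}).$$
The $X'_t$ are $2^j$-wise independent. They have uniform marginals in the general case, and a Lebesgue density $f$ on the unit cube in the product case. Almost surely, $X_t$ is recovered from $X_t'$ by the nondecreasing quantile maps of the $\rho_i$. Inverse images under these maps preserve boxes and tree partitions. It therefore suffices to treat the $X_t'$, and we drop the primes.

Fix $0<\eta<1$. In the general case take $M=1$, $\Omega=\mathbb R^d$ and $\lambda=n\mu$. In the product case choose $M\ge1$ so that $\Omega=\{f\le M\}$ has $\mu(\Omega^c)\le\eta$, and let $\lambda$ be $nM$ times Lebesgue measure on the cube. Put
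$$\varepsilon=\eta/M,\qquad k=c\,g_j(n),\qquad m=m(n)=\lceil Mn/k\rceil .$$
For large $n$, (3.02) applies to $U=\mathbb R^d$ and gives a polynomial $W_n$ with
$$\delta_n(m(n))\le2\eta+2MW_n+\mu_n(\Omega^c)+\mu(\Omega^c).$$
The right side is measurable, and its expectation is at most $6\eta$ because $EW_n=E_0W_n$. Since $N(n)\le m(n)$ eventually, convergence in probability follows.

Let $j\ge2$ and $n_i=\lceil(1+\eta)^i\rceil$. By (3.02b), $\sum_iEW_{n_i}<\infty$. Also $\sum_i\operatorname{Var}\mu_{n_i}(\Omega^c)<\infty$. Hence $\limsup_i\delta_{n_i}(m(n_i))\le4\eta$ almost surely. For large $i$ and $n_{i-1}<n\le n_i$, we have $N(n)\le m(n_i)$, and $\mu_n-\mu_{n_i}$ has total variation at most $3\eta$. Thus $\limsup_n\delta_n(N(n))\le7\eta$ almost surely. ∎

## 4. Quantile cuts and efficient rules

**(4.01) Quantile cuts.** We recall how Gordon and Olshen's cuts enforce (1.03). Call a division of $B$ into $B'$ and $B''$ an *$i$th $p$-quantile cut* if
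$$w_i(B')\hat H(B')+w_i(B'')\hat H(B'')\le p\,w_i(B)\hat H(B).$$
Widths add across a cut perpendicular to axis $i$. Such a cut therefore qualifies if neither part has more than the fraction $p$ of $\hat H(B)$. The cuts in their (3.04) and (3.05) satisfy the same inequality.

Let $N_i(B)$ count the $i$th $p$-quantile cuts in the ancestry of $B$. The sum $\sum_Bp^{-N_i(B)}w_i(B)\hat H(B)$ starts at no more than $1$, and no refinement increases it. Therefore
$$\|Q\|_i\le p^m+\sum_{B:\,N_i(B)<m}\hat H(B).$$
In particular, their condition (e) implies (1.03).

**(4.02) THEOREM.** *Let $d\ge2$ and $j\ge1$, and let each of the two training sequences be $2^j$-wise independent. Let $Q^{(n)}$ be tree partitions, depending in any way on the data, that satisfy (1.02) and (1.03). Assume one of the following:*

(a) *$k(n)/[\ell_j(n)^{d-1}\ell_{j+1}(n)^{2d}]\to\infty$, with $F$ and $G$ arbitrary;*

(b) *$k(n)/\ell_j(n)^{d-1}\to\infty$, and each of $F$ and $G$ has a density with respect to a product of $\sigma$-finite measures on the axes.*

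*Then $ER(S_n)\to R^*$.*

*If $j=1$, the same holds for all finite partitions whose cells are unions of at most $2d+1$ boxes. If $j\ge2$ and (1.02) and (1.03) hold almost surely, then $R(S_n)\to R^*$ almost surely.*

PROOF. Limits below are in probability, or almost sure under the hypotheses of the last assertion. Fix a half-space $A=\{x_i\le t\}$, and let $Q'$ be the refinement of $Q^{(n)}$ by $A$.

At most $n/k(n)$ cells of $Q^{(n)}$ are not small. By (2.03a), their pieces in $Q'$ are leaves of a tree partition with at most $Cn/k(n)$ leaves. For the more general partitions allowed when $j=1$, these pieces split into at most $Cn/k(n)$ disjoint boxes. By (3.09), the sum over these pieces of $|\hat F-F|+|\hat G-G|$ tends to $0$.

Taking complements and using (1.02), we see that the union of the small cells has vanishing measure under $F$ and $G$, as well as under $\hat F$ and $\hat G$. Hence
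$$\max_S\big(|\hat F(S)-F(S)|+|\hat G(S)-G(S)|\big)\to0, \tag{4.03}$$
where $S$ ranges over unions of cells of $Q'$.

Next let $S$ be the union of the cells of $Q^{(n)}$ that meet $A$, and fix $\eta>0$. Those of width $w_i>\eta$ have total $\hat H$-measure at most $\|Q^{(n)}\|_i/\eta$. Let $b$ be the supremum of $x_i$ over the others. Their parts outside $A$ lie in $\{t<x_i\le b\}$. This strip has $\hat H$-measure at most $\eta$, since one of these cells has infimum at most $t$ and supremum $b$. By (1.03), $\hat H(S\setminus A)\to0$. As $S\supset A$, (4.03) gives $H(S\triangle A)\to0$.

Consider the Borel sets $A$ for which $\min_SH(S\triangle A)\to0$, with $S$ ranging over unions of cells of $Q^{(n)}$. They form an algebra that is closed under limits in $H$-measure and contains the half-spaces above. So they include every Borel set, and in particular a Bayes region. Thus $\min_SR(S)\to R^*$.

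Among unions of cells, $S_n$ minimizes the empirical version of $R$. By (4.03), $R(S_n)\to R^*$. Since $R$ is bounded, the expectations converge as well. ∎

**(4.04) An application.** Let $k(n)=o(n)$. Suppose that a rule cuts a box exactly when it holds at least $k(n)$ observations, and leaves at least a fixed fraction of them on each side. Suppose also that, along every branch, each axis is used at bounded intervals.

Every leaf then holds at least a fixed multiple of $k(n)$ observations, and every branch has length at least a fixed multiple of $\log(n/k(n))$. The weights that $\hat H$ gives to individual observations are comparable, so every cut is a $p$-quantile cut on its axis for some fixed $p<1$. Conditions (1.02) and (1.03) therefore hold surely, after $k(n)$ is multiplied by a constant.

Gordon and Olshen's modification of the algorithm of Friedman (1977), for data without ties, is of this kind with $k(n)=n^{5/8}$. By (4.02), one may take $k(n)=(\log n)^d$ for pairwise independent samples, and $k(n)=(\log\log n)^d$ for four-wise independent samples.

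## 5. Inefficient rules

**(5.01) THEOREM.** *Let $d\ge2$ and $j\ge1$. Suppose that $k(n)=o(n)$ and*
$$\liminf k(n)/\ell_j(n)^{d-1}<\infty.$$
*Take equal priors, unit losses and $n_F=\lfloor n/2\rfloor$. There are parents $F$ and $G$ with bounded Lebesgue densities, a $(2^j+1)$-wise independent sequence from $F$, a fully independent sequence from $G$ that is independent of the first, and tree partitions satisfying (1.02) and (1.03), such that $\limsup ER(S_n)>R^*$.*

We shall attach signs to random points so that any few signs are independent, while the signs as a whole are correlated with a tree. In this section, dyadic boxes are the usual ones in $[0,1)^d$.

**(5.02) Schemes.** Let $m$ be a power of two, and let $k\ge1$ be real. Let $\mathcal Z$ be a Poisson process of intensity $km$ on the unit cube. An *$(m,k,q,\gamma)$-scheme* is a randomized procedure that takes $\mathcal Z$ and produces signs $\sigma_z=\pm1$ for $z\in\mathcal Z$, a tree partition of the cube into $m$ dyadic boxes of equal volume, and a function $\tau=\pm1$ that is constant on each leaf. With $\sigma_I=\prod_{z\in I}\sigma_z$, we require

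(a) $E(\sigma_I\mid\mathcal Z)=0$ whenever $I\subset\mathcal Z$ and $1\le|I|\le q$;

(b) $E\sum_z\sigma_z\tau(z)\ge\gamma km$.

Condition (a) says that, given $\mathcal Z$, the signs are fair and $q$-wise independent. A scheme can be rescaled to any dyadic box. By running independent copies in congruent parts of the cube, we may replace $m$ by any larger power of two.

Two lemmas supply the schemes. Their proofs follow both statements.

**(5.03) LEMMA.** *For each $\kappa>0$ there is $\gamma>0$ such that an $(m,k,3,\gamma)$-scheme exists whenever $m$ is a sufficiently large power of two and $1\le k\le\kappa(\log m)^{d-1}$.*

**(5.04) LEMMA.** *Let $q\ge3$ and $\gamma>0$. Suppose that $m$ is sufficiently large, depending on $q$ and $\gamma$, that $1\le k\le m$, and that an $(m,k,q,\gamma)$-scheme exists. Then an $(m^*,k,2q-1,\gamma/4)$-scheme exists for some $m^*$ with $\log m^*\le m^{C_q}$.*

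Each proof mixes two laws for the signs. The first follows a partition of randomly chosen shape, and the second cancels the low moments of the first. For (5.03) we combine the orthogonal functions of Roth (1954), the sine transformation of Krivine (1979), and Grothendieck factorization, used to discard points as in Le, Levina and Vershynin (2017). The majority step in (5.04) is adapted from an algorithm of Barak et al. (2015) for constraint satisfaction.

PROOF OF (5.03). Write $m=2^{J+d}$ and $n=km$. Dyadic boxes of volume $2^{-J}$ come in $L=\binom{J+d-1}{d-1}$ shapes. For each such box $A$, let $\psi_A$ be the product of the Haar functions of its sides. It equals $\pm1$ on each of the $2^d$ boxes obtained by halving all sides of $A$, and vanishes off $A$. These functions are orthogonal.

The vector $v(z)=L^{-1/2}(\psi_A(z))_A$ has length $1$. For every unit vector $y$,$$\int\langle y,v(z)\rangle^2dz=\frac{2^dk}{Ln}\le\frac{a^2}n,$$
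where $a$ depends only on $\kappa$ and $d$. Put
$$\Theta=\max_{|c_z|\le1}\Big|\sum_{z\in\mathcal Z}c_zv(z)\Big|=\sup_{|y|\le1}\sum_{z\in\mathcal Z}|\langle y,v(z)\rangle| .$$
Condition on $|\mathcal Z|=n'$. The symmetrization and contraction inequalities (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) bound the expected supremum of the centered sum by $4E|\sum e_zv(z)|\le4\sqrt{n'}$, where the $e_z$ are independent fair signs. The conditional mean of $\Theta$ is thus at most $an'/\sqrt n+4\sqrt{n'}$, and $E\Theta\le(a+4)\sqrt n$. For large $n$, the event
$$\Theta\le4(a+4)\sqrt n,\qquad|\mathcal Z|\ge3n/4$$
therefore has probability at least $1/2$.

The little Grothendieck theorem (Pisier (2012), Section 5) provides weights $p_z\ge0$ with sum $1$ such that
$$\Big|\sum c_zv(z)\Big|^2\le\frac\pi2\Theta^2\sum p_zc_z^2\quad\text{for all real }c_z .$$
At most $n/2$ weights exceed $2/n$. On the event above there is consequently a set $\mathcal Z_0$ of at least $n/4$ points whose Gram matrix $\Gamma=(\langle v(y),v(z)\rangle)$ has operator norm at most $b=16\pi(a+4)^2$. Take the first such set in a fixed enumeration. Off that event, take $\mathcal Z_0$ empty. Points outside $\mathcal Z_0$ always receive independent fair signs.

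For the first law, choose one of the $L$ shapes uniformly. Put $\tau=\sum e_A\psi_A$, summed over the boxes of that shape, with independent fair signs $e_A$. This function is constant on the cells of a grid of $m$ congruent boxes. Set $\sigma_z=\tau(z)$ on $\mathcal Z_0$. Given $\mathcal Z$, the product of the signs at $y,z\in\mathcal Z_0$ has mean $\Gamma_{yz}$.

For the second law, choose $\theta\in(0,1)$ so that $\beta=\pi\theta/2$ satisfies $b\sinh\beta\le1$. Since $\Gamma$ is positive semidefinite with unit diagonal, the Schur product theorem shows that all its entrywise powers have norm at most $b$. The entrywise sine of $\beta\Gamma$ therefore has norm at most $1$. Hence
$$(1+\sin\beta)\,\mathrm{Id}-\big(\sin(\beta\Gamma_{yz})\big)_{y,z}$$
is a correlation matrix. Take the signs of a centered Gaussian vector with this covariance. By the arcsine formula, the product of the signs at $y\ne z$ has mean $-\theta\Gamma_{yz}$. Use a fixed grid and $\tau\equiv1$.

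Mix the two laws with weights $\theta/(1+\theta)$ and $1/(1+\theta)$. The moments of order two cancel, and those of orders one and three vanish by symmetry. The second law contributes nothing to (5.02b), so that condition holds with $\gamma=\theta/[8(1+\theta)]$. ∎

PROOF OF (5.04). Put $M=km$ and $h=\lceil(3M)^{2q}\rceil$. Let $L$ be the least odd integer with $\sqrt L\ge2\cdot4^qh$, and set
$$w=\lceil(2qL+1)\log_2(2LM)\rceil,\qquad m^*=m2^{Lw},\qquad n=km^* .$$
Since $M\le m^2$, we have $\log m^*\le m^{C_q}$.

For $l=1,\dots,L$, a *region of shape $l$* is a dyadic box with first side $2^{-lw}$, second side $2^{-(L-l)w}$, and all other sides $1$. Let $\mathcal Z$ have intensity $n$. Each region contains $M$ points on average.

*Removing short cycles.* A *cycle* of length $s\ge2$ consists of distinct points $z_1,\dots,z_s$ of $\mathcal Z$ and distinct regions, the $i$th containing $z_i$ and $z_{i+1}$, where $z_{s+1}=z_1$. Consecutive regions intersect, so they have different shapes.

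Fix the shapes $l_1,\dots,l_s$. Rotating them does not change the number of cycles, so assume that $l_{s-1}<l_s$. By the formula for the factorial moments of a Poisson process, the expected number of these cycles is at most $nM^{s-1}p$, with $p$ defined as follows. Take $z_1$ uniform in the cube and, for $i<s$, take $z_{i+1}$ uniform in the region of shape $l_i$ containing $z_i$. Then $p$ is the probability that $z_s$ and $z_1$ share a region of shape $l_s$.

In the first coordinate of $z_s$, the binary digits in positions $l_{s-1}w+1,\dots,l_sw$ are fresh fair digits, and they must agree with those of $z_1$. Thus $p\le2^{-w}$.

Call a point *bad* if it lies on a cycle of length at most $2qL$, or in a region with more than $3M$ points. Call the other points *good*. The expected number of bad points, divided by $n$, is at most
$$\sum_{s\le2qL}L^sM^{s-1}2^{-w}+L\,P\{1+\operatorname{Poisson}(M)>3M\}.$$
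The first term is at most $1/M$. The second tends to $0$, because $L$ is polynomial in $M$. For large $m$ the total is at most $\gamma/2$.

*The first law.* Choose a shape uniformly, and run the given scheme independently in each of its regions. This defines the tree, $\tau$ and the signs. Then replace the signs of the bad points by independent fair ones. The expectation in (5.02b) is at least $\gamma n/2$.

From now on condition on $\mathcal Z$. Let $\mathcal I$ be the family of sets $I$ of good points that lie in one region and satisfy $q+1\le|I|\le2q-1$. That region is unique, since good points lie on no cycle of length two.

Let $1\le|I|\le2q-1$. For a given shape, the mean of $\sigma_I$ factors over regions. It vanishes unless all points of $I$ are good and every region that meets $I$ contains at least $q+1$ of them. Consequently, under the first law,
$$E\sigma_I=\begin{cases}b_I/L,&I\in\mathcal I,\\0,&I\notin\mathcal I,\end{cases}\qquad\text{with }|b_I|\le1. \tag{5.05}$$

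*The second law.* Each region contains at most $h$ members of $\mathcal I$. Independently, each region selects at most one of its members, each with probability $1/h$. A selected set $I$ receives an independent sign $e_I$ with mean $\beta_I$, to be specified. Independently, each point is *active* with probability $1/2$. Inactive points receive independent fair signs.

An active point $z$ takes the majority of $L$ votes, one from each region containing it. If the region has selected a set $I$ whose only active point is $z$, its vote is $e_I\sigma_{I\setminus\{z\}}$. Otherwise its vote is a fresh fair sign. Use a fixed grid and $\tau\equiv1$.

The multilinear expansion of the majority of $L$ signs has only terms of odd degree. Each linear term has coefficient
$$\alpha=2^{1-L}\binom{L-1}{(L-1)/2}\ge\frac1{2\sqrt L}.$$

Let $1\le|I|\le2q-1$. Condition on the selections, their signs and the active points, and expand the majorities in $\sigma_I$. A term containing a fresh sign has mean zero. Any other term corresponds to a family $\mathcal E$ of fewer than $2qL$ selected sets from distinct regions. Each active point of $I$ lies in an odd number of these sets, and other active points lie in none. Averaging over the inactive signs, we see that the term has mean zero unless $I$ is exactly the set of points lying in an odd number of members of $\mathcal E$.

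The members of $\mathcal E$ consist of good points, so the incidence graph between them and their points is a forest. Suppose that it has $e$ sets, $v$ points and $f$ incidences. Then $f\le v+e-1$ and $f\ge(q+1)e$. The number of points lying in exactly one set is at least
$$2v-f\ge f-2e+2\ge(q-1)e+2 .$$
If $e\ge2$, this is at least $2q>|I|$. Only $\mathcal E=\{I\}$ can therefore contribute. For that, $I$ must be selected and must have exactly one active point. Thus, under the second law,
$$E\sigma_I=\begin{cases}\alpha\,h^{-1}|I|\,2^{-|I|}\beta_I,&I\in\mathcal I,\\0,&I\notin\mathcal I.\end{cases} \tag{5.06}$$

Choose $\beta_I=-b_Ih2^{|I|}/(\alpha L|I|)$. Our choice of $L$ ensures that $|\beta_I|\le1$. In the equal mixture of the two laws, (5.05) and (5.06) cancel. The second law contributes nothing to (5.02b), so the mixture is the required scheme. ∎

**(5.07) COROLLARY.** *For each $j\ge1$ and $\kappa>0$ there is $\gamma\in(0,1)$ such that an $(m,k,2^j+1,\gamma)$-scheme exists whenever $m$ is a sufficiently large power of two and $1\le k\le\kappa\,\ell_j(m)^{d-1}$.*

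PROOF. The case $j=1$ is (5.03). To pass from $j$ to $j+1$, let $q=2^j+1$, and let $m'$ be the largest power of two not exceeding $(\log m)^{1/C_q}$. For large $m$ we have $\ell_{j+1}(m)\le C_j\ell_j(m')$, and $k\le\kappa\ell_{j+1}(m)^{d-1}\le m'$. Apply the case $j$ to $m'$, with a larger $\kappa$. Lemma (5.04) then gives a scheme of order $2^{j+1}+1$ with at most $m$ leaves, and we enlarge it to $m$ leaves. ∎

PROOF OF (5.01). Choose $\kappa$ and a sequence $n_i$ with $n_{i-1}/n_i\to0$, along which $k(n)\le k^*=\kappa\ell_j(n)^{d-1}$. We build the sequence from $F$ in independent blocks, the $i$th ending at index $\lfloor n_i/2\rfloor$. Fix $n=n_i$, and let $b\sim n/2$ be the length of this block.

Choose a power of two $m$ with $8k^*\le b/m<16k^*$. Let $u$ be the largest integer with $2^{ud}\le\sqrt m$. Divide the unit cube $U$ into cubes of side $2^{-u}$. In each, run independently an $(m2^{-ud},b/m,2^j+1,\gamma)$-scheme. By (5.07) these exist, with $\gamma$ not depending on $i$, if $n_1$ is large.

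Realize the combined Poisson process as the first $b'$ terms of an independent uniform sequence $Z_t$, where $b'$ is Poisson with mean $b$. Give later terms independent fair signs. The pairs $(Z_t,\sigma_t)$, $t\le b$, are then $(2^j+1)$-wise independent and uniform on $U\times\{-1,1\}$. Since $E|b'-b|\le\sqrt b$,
$$E\,b^{-1}\sum_{t\le b}\sigma_t\tau(Z_t)\ge\gamma-o(1).$$

Identify $U\times\{-1,1\}$ with $U$ by replacing $z_1$ with $z_1/2+(1+\sigma)/4$. The pairs then form a block from the uniform distribution $F$ on $U$. Independent blocks of this kind make up a $(2^j+1)$-wise independent sequence.

Two copies of the scheme's tree give a tree partition of $U$ into $2m$ dyadic boxes of equal volume. The set $S^\circ=\{\sigma=\tau(z)\}$ is a union of its leaves and has volume $1/2$. The average in the last display is at most $1$, and the earlier blocks are a vanishing fraction of the sample. Hence
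$$P\{\hat F(S^\circ)\ge\tfrac12+\tfrac\gamma4\}\ge\tfrac\gamma2-o(1). \tag{5.08}$$

Let $G=(1-\gamma/4)F+(\gamma/4)F'$, where $F'$ is uniform on an adjacent unit cube. Sample from $G$ independently of everything else. The Bayes rule assigns $U$ to $F$, and $2R^*=1-\gamma/4$.

We now define the partitions. Let $\mathcal Q_n$ be the finite family of tree partitions that first divide the two cubes into a regular grid of mesh $2^{-u}$, and then refine $U$ into $2m$ dyadic boxes of equal volume. The outer cells extend to infinity. For $n=n_i$, let $Q^{(n)}$ be a member of $\mathcal Q_n$ whose rule has least empirical risk $\hat R$. For all other $n$, use regular grids whose mesh tends to $0$ so slowly that there are $o(n/k(n))$ cells.

The meshes tend to $0$ and the marginals are continuous. So (1.03) follows from the Glivenko–Cantelli theorem, which holds under pairwise independence. Condition (1.02) is clear off the subsequence.

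On the subsequence, the members of $\mathcal Q_n$ have $O(n/\ell_j(n)^{d-1})$ leaves. Apply (3.09), with $j+1$ in place of $j$, to the independent sample from $G$:
$$\max_{Q\in\mathcal Q_n}\sum_{B\in Q}|\hat G(B)-G(B)|\to0\quad\text{in probability}. \tag{5.09}$$
Every leaf in $U$ has $n_GG(B)\ge3k^*$. By (5.09), only $o_p(m)$ of these leaves are small. There are at most $\sqrt m$ other leaves. The small leaves thus hold $o_p(mk^*)=o_p(n)$ observations, which proves (1.02).

Finally, on the event in (5.08), minimality and (5.09) give
$$2\hat R(S_n)\le2\hat R(S^\circ)\le\big(\tfrac12-\tfrac\gamma4\big)+\big(\tfrac12-\tfrac\gamma8\big)+o_p(1).$$
On the other hand,
$$2\hat R(S_n)\ge\hat G(U\cap S_n)=1-\tfrac\gamma4-G(U\setminus S_n)+o_p(1).$$
Hence $G(U\setminus S_n)\ge\gamma/9$ with probability at least $\gamma/2-o(1)$. Since
$$R(S_n)-R^*\ge\tfrac\gamma8F(U\setminus S_n)\ge\tfrac\gamma8G(U\setminus S_n),$$
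the theorem follows. ∎

## 6. Extensions

**(6.01) A variance bound in place of independence.** For $j=1$ only second moments were used. Suppose that each training sequence, with common law $\mu$, satisfies
$$\operatorname{Var}\sum_{t\le n}f(X_t)\le\kappa_n\,n\int f^2d\mu$$
for all bounded measurable $f$, where $\kappa_n\ge1$ is nondecreasing. Then the case $j=1$ of (4.02) remains true with $k(n)/\kappa_n$ in place of $k(n)$ in (a) and (b).

Indeed, after the randomization in the proof of (3.09), conditioning on the original observations gives $E\nu(A)^2\le(\kappa_n+1)\lambda(A)$. The bound (3.06), now for $EW$, is multiplied by $\kappa_n+1$. The upper limit on $k$ was not used in deriving (3.05) or (3.06). We may therefore take $k=c(\kappa_n+1)g_1(n)$ in the proof of (3.09), and the proof of (4.02) is unchanged.

**(6.02) Other orders of independence.** Suppose that $2^j\le q<2^{j+1}$ and that the parents have densities. Among sizes $k(n)=o(n)$, our theorems show that $k(n)/\ell_j(n)^{d-1}\to\infty$ guarantees efficiency under $q$-wise independence, and that $k(n)/\ell_{j+1}(n)^{d-1}\to\infty$ is necessary for such a guarantee. In particular, when $d\ge2$, no fixed order of independence makes $k(n)\to\infty$ sufficient.

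We have found the exact threshold only for $q=2^j$ and $q=2^j+1$. We also do not know whether the factor $\ell_{j+1}(n)^{2d}$ can be removed for arbitrary parents.
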